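\documentclass[aps,pre,twocolumn]{revtex4}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\cR}{\mathcal{R}}
\begin{document}

\title{Two averages suffice to characterize optimally synchronizable networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nishikawa and Motter found that every connected interaction topology can be
weighted and directed to reach maximum synchronizability, and that the result
is never diagonalizable unless one oscillator is linked to all the rest. We
give a short proof. It concerns linear stability, with Jacobians bounded along
the synchronous trajectory and, for the optimization, a convex stability region
with two distinct, finite, positive thresholds. An average over a circle of
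diagonalizable matrices shows that any network is stable when its scaled
transverse eigenvalues lie in the interior of the stability region. No Jordan
form or uniform decay estimate is needed. An average over the eigenvalues then
identifies the optimal networks. A three-node example shows that the word
``interior'' cannot be omitted from the stability criterion.
\end{abstract}

\maketitle

Much of what is known about the influence of network structure on
synchronization rests on the master stability function of Pecora and
Carroll~\cite{pc}. When the coupling matrix can be diagonalized, perturbations
split into independent modes, and stability depends only on whether the scaled
eigenvalues fall in a region of the complex plane fixed by the dynamics.
Networks can then be ranked by the range of coupling strengths over which they
synchronize~\cite{bp}.

Nishikawa and Motter~\cite{nm1,nm2} discovered that the networks at the top of
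this ranking are non-diagonalizable, unless some node is linked to all the
rest. To establish the stability of such networks, they bring the coupling
matrix to Jordan form and pass from each mode to the next, arguing that a
system with a negative Lyapunov exponent still decays when driven by an
exponentially small term. As Perron showed~\cite{perron}, this step requires a
further hypothesis. Dieci, Elia, and Pugliese~\cite{dep} recently carried it
out assuming uniform exponential stability, by iterating the variation of
constants formula along each Jordan block. This leads to the question:
\textit{Can the stability of a non-diagonalizable network be deduced directly
from the diagonalizable case, without estimating any driven mode?}

Here we show that it can, when the Jacobians are bounded and the scaled
eigenvalues are interior to the stability region. The reason is that every
matrix is the center of a small circle of diagonalizable matrices, and the
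Lyapunov exponent at the center is at most its average over the circle. This
inequality replaces the Jordan form, the driven equations, the induction, and
the uniformity hypothesis. A second average, over the eigenvalues, solves the
optimization problem for the convex stability regions of Ref.~\cite{nm2}, with
no separate treatment of real and complex spectra. The first average relies on
the subharmonicity of Lyapunov exponents, an idea due to Herman and to Craig
and Simon~\cite{herman}. Viewing a non-diagonalizable coupling as a
perturbation of a diagonalizable one is also familiar in the uniformly stable
setting~\cite{pereira}. Our contribution is to combine these ideas into a proof
of the theorem of Ref.~\cite{nm1}.

The system consists of $n\ge2$ oscillators obeying
\begin{equation}
\dot{\bx}_i=\bF(\bx_i)-\sigma\sum_{j=1}^n L_{ij}\bH(\bx_j),
\end{equation}
where $\bF,\bH:\mathbb{R}^m\to\mathbb{R}^m$ are continuously differentiable and
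$\sigma>0$. For $i\neq j$, the number $-L_{ij}\ge0$ is the weight of the link
from $j$ to $i$. It can be nonzero only if $i$ and $j$ are adjacent in a given
undirected graph, the interaction topology. The rows of $L$ sum to zero, so
$L_{ii}$ is the total input of node $i$. We fix a solution $\bs(t)$, $t\ge0$,
of $\dot{\bx}=\bF(\bx)$ and assume throughout that $D\bF(\bs)$ and $D\bH(\bs)$
are bounded. (Only the second bound is explicit in Ref.~\cite{nm1}. Both hold
on every bounded trajectory.)

It is convenient to let the master stability function take a matrix argument.
For a complex $d\times d$ matrix $B$, let $\Phi(t,B)$ be the fundamental
matrix, with $\Phi(0,B)=I$, of
\begin{equation}
\dot{\by}=[I\otimes D\bF(\bs)-B\otimes D\bH(\bs)]\,\by,
\label{eq:var}
\end{equation}
and let
\begin{equation}
\Lambda(B)=\limsup_{t\to\infty}\frac1t\ln\|\Phi(t,B)\|.
\end{equation}
All norms give the same value, and we use the largest modulus of an entry. For
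$d=1$ this is the usual master stability function, and
$\cR=\{\alpha\in\mathbb{C}:\Lambda(\alpha)<0\}$ is the stability region.

If $\bxi_i$ is the perturbation of oscillator $i$ about $\bs$, then to first
order the differences $\bxi_i-\bxi_1$ obey Eq.~\eqref{eq:var} with
$B=\sigma M$, where $M_{ij}=L_{ij}-L_{1j}$ for $i,j\ge2$. Accordingly, we call
$\sigma$ \emph{stable} if $\Lambda(\sigma M)<0$. In the coordinates
$\bxi_1,\bxi_2-\bxi_1,\dots,\bxi_n-\bxi_1$, the matrix $L$ is block triangular
with diagonal blocks $0$ and $M$. Its eigenvalues are therefore $\lambda_1=0$
and the eigenvalues $\lambda_2,\dots,\lambda_n$ of $M$. The stability criterion
is the case $B=\sigma M$ of the following statement.

(A) \textit{If $\Lambda(B)<0$, then all eigenvalues of $B$ lie in $\cR$. If all
eigenvalues of $B$ lie in the interior of $\cR$, then $\Lambda(B)<0$.}

For the first assertion, let $v$ be an eigenvector of $B$ with eigenvalue
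$\beta$. If $\by$ solves Eq.~\eqref{eq:var} for the scalar $\beta$, then
$v\otimes\by$ solves it for $B$, so $\Lambda(\beta)\le\Lambda(B)$.

For the second, note that conjugating $B$ by a matrix $P$ conjugates $\Phi$ by
$P\otimes I$ and leaves $\Lambda$ unchanged. We may thus take $B$ triangular,
with diagonal $\beta_1,\dots,\beta_d$. The matrix
\begin{equation}
B_z=B+z\,\mathrm{diag}(1,2,\dots,d)
\end{equation}
has eigenvalues $\beta_j+jz$, which are distinct except at finitely many $z$.
On a small enough circle $|z|=\varepsilon$ they are distinct and lie in $\cR$.
There $B_z$ is diagonalizable, Eq.~\eqref{eq:var} decouples, and
$\Lambda(B_z)=\max_j\Lambda(\beta_j+jz)<0$.

Let $\langle\cdot\rangle$ denote the average over this circle. Each entry $f$
of $\Phi(t,B_z)$ is an entire function of $z$, since the Picard iterates are
polynomials in $z$ and converge locally uniformly. Jensen's inequality for
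entire functions, $\ln|f(0)|\le\langle\ln|f|\rangle$, therefore gives
\begin{equation}
\frac1t\ln\|\Phi(t,B)\|\le\Big\langle\frac1t\ln\|\Phi(t,B_z)\|\Big\rangle .
\end{equation}
Because the coefficients in Eq.~\eqref{eq:var} are bounded, the quantity being
averaged is bounded above independently of $t>0$ and of the point on the
circle. Letting $t\to\infty$, we obtain from Fatou's lemma
\begin{equation}
\Lambda(B)\le\langle\Lambda(B_z)\rangle<0,
\label{eq:circle}
\end{equation}
which proves (A).

We now turn to the optimization. Let $\alpha_1$ and $\alpha_2$ be the infimum
and supremum of $\mathrm{Re}\,\alpha$ on $\cR$. We call the dynamics
$(\bF,\bH,\bs)$ \emph{admissible} if it meets the hypotheses of
Ref.~\cite{nm2}, namely that $\cR$ is convex and $0<\alpha_1<\alpha_2<\infty$.
Complex conjugation of Eq.~\eqref{eq:var} shows that $\cR$ is symmetric about
the real axis, so by convexity it contains the interval $(\alpha_1,\alpha_2)$.
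This interval lies in the interior of $\cR$. That is immediate when $\cR$ is
open, and note~\cite{interior} covers the remaining case.

Let $\sigma_{\min}$ and $\sigma_{\max}$ be the infimum and supremum of the
stable $\sigma$. The synchronizability is $S=\sigma_{\max}/\sigma_{\min}$ and
the coupling cost is $C=\sigma_{\min}\,\mathrm{tr}\,L$, with $S=0$ and
$C=\infty$ if no $\sigma$ is stable.

(B) \textit{For admissible dynamics, every network has
$S\le\alpha_2/\alpha_1$ and $C\ge(n-1)\alpha_1$. Either bound is attained for
all admissible dynamics if and only if}
\begin{equation}
\lambda_2=\dots=\lambda_n=\lambda>0 .
\label{eq:opt}
\end{equation}

To see this, consider the mean of $\lambda_2,\dots,\lambda_n$, which is the
real number $\bar\lambda=\mathrm{tr}\,L/(n-1)$. If $\sigma$ is stable, then by
(A) the points $\sigma\lambda_2,\dots,\sigma\lambda_n$ lie in $\cR$, and so
does their mean. Hence, whenever a stable $\sigma$ exists,
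\begin{equation}
\alpha_1\le\sigma_{\min}\bar\lambda\le\sigma_{\max}\bar\lambda\le\alpha_2 ,
\label{eq:mean}
\end{equation}
which gives both bounds. Under condition~\eqref{eq:opt}, every $\sigma$ with
$\alpha_1<\sigma\lambda<\alpha_2$ is stable by (A), so both are attained.

Conversely, if either bound is attained, Eq.~\eqref{eq:mean} forces
$\sigma_{\min}\bar\lambda=\alpha_1$. The points
$\sigma_{\min}\lambda_2,\dots,\sigma_{\min}\lambda_n$ then lie in the closure
of $\cR$ and have mean $\alpha_1$. If $\alpha_1$ is an extreme point of that
closure, they all equal $\alpha_1$, which yields Eq.~\eqref{eq:opt}. One
admissible system with this property is enough. Take $\bF(\bx)=(2K-I)\bx$,
$\bH(\bx)=K\bx$, and $\bs=0$, where $K$ is a real $4\times4$ matrix with
eigenvalues $\pm1\pm i$. Then $D\bF-\alpha D\bH=(2-\alpha)K-I$, so
\begin{equation}
\Lambda(\alpha)=|\mathrm{Re}\,\alpha-2|+|\mathrm{Im}\,\alpha|-1,
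\end{equation}
and $\cR$ is an open square with a vertex at $\alpha_1=1$. This proves (B).

As in Refs.~\cite{nm1,nm2}, a network is called \emph{maximally synchronizable}
if $S=\alpha_2/\alpha_1$ for all admissible dynamics. By (B), this is
equivalent to Eq.~\eqref{eq:opt}. Two structural consequences complete the
theorem. Their brief proofs are essentially those of Nishikawa and Motter.

(C) \textit{If no node of the topology is adjacent to all the rest, then no
maximally synchronizable network on it is diagonalizable.}

Indeed, a diagonalizable $L$ satisfying Eq.~\eqref{eq:opt} has
$L(L-\lambda I)=0$. Since $0$ is a simple eigenvalue, each column of
$L-\lambda I$ is a multiple of $(1,\dots,1)^T$. A node with one outgoing link
therefore has links to all other nodes, and such a node exists because
$L\neq0$.

(D) \textit{A network is maximally synchronizable if (i) all nodes can be
reached from one root along directed links, (ii) there is no directed cycle,
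and (iii) all nodes with nonzero input have the same total input $\lambda$.
Every connected topology carries such a network, with any prescribed root.}

By (ii), the nodes can be ordered so that $L$ is triangular. By (i), every node
other than the root receives input, and by (i) and (ii) the root receives none.
By (iii), the diagonal is then $0,\lambda,\dots,\lambda$, which gives
Eq.~\eqref{eq:opt}. For existence, give each node other than the root a single
input, of weight $\lambda$, from a neighbor closer to the root. In particular,
the bounds in (B) are the exact optima on every connected topology.

The proof is now complete, and it remains to explain the word ``interior'' in
(A), which is absent from the criterion stated in Ref.~\cite{nm1}. It places no
restriction on (B)--(D). It is also automatic under the uniform stability
assumed in Ref.~\cite{dep}, and for almost every trajectory of a compactly
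supported ergodic measure~\cite{open}. For arbitrary trajectories, however,
\textit{the criterion is false without it, even for the directed chain
$1\to2\to3$}.

We show this by adapting Perron's example~\cite{perron}. Let $c=1.02$, and let
$g$ be a smooth function with $g(\tau)=\tau\sin\ln\tau$ for $\tau\ge1$, so that
$|g'|\le2$ there. For $\bx=(\tau,u,v)$, set
\begin{equation}
\bF=\big(1,\,-cu,\,u+[g'(\tau)-c]v\big),\quad \bH=(\tau,0,u),
\end{equation}
and take $\bs=(t,0,0)$, with time starting at $t=1$. Both Jacobians are bounded
along $\bs$, and $D\bF-D\bH=\mathrm{diag}(-1,-c,g'(t)-c)$, so
$\Lambda(1)=1-c<0$. With unit weights and $\sigma=1$, the chain thus has
$\sigma\lambda_2=\sigma\lambda_3=1\in\cR$. Yet its variational equation has the
solution $\bxi_1=0$, $\bxi_2=(0,e^{-ct},0)$, $\bxi_3=(0,0,v(t))$, where
\begin{equation}
v(t)=e^{g(t)-ct}\int_1^t e^{-g(r)}\,dr .
\end{equation}
For $t_k=e^{2\pi k+\pi/2}$ and $r_k=e^{-\pi}t_k$, with $k\ge1$, we have
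$g(t_k)=t_k$ and $g(r_k)=-r_k$. Keeping only the interval $[r_k,r_k+1]$ in the
integral gives $v(t_k)\ge\exp[(1-c+e^{-\pi})t_k-2]$, which grows exponentially
because $e^{-\pi}>0.04$.

Thus the sign of the master stability function at a repeated eigenvalue does
not always settle stability, whereas negativity on a neighborhood does.
Equation~\eqref{eq:circle} uses that neighborhood in place of any information
about generalized eigenvectors. Being asymptotic, it does not bound the
transients, which can be long in optimal networks~\cite{nm1,dep,fish}. The
Jordan structure remains relevant to those transients, but it is not needed to
determine which networks are optimal.

\end{document}
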